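# How Many Rounds Does a Truthful Feature Debate Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feature debate, two AI systems take turns revealing features of the world to a Bayesian judge. Kovařík and Carey (2019) showed that $N$ rounds yield the true answer when the question depends on at most $N$ features, and that $N+1$ features can be too many. We replace this count by an exact criterion: for every continuous question and every world, the worst error over all priors equals a certificate gap. We then show that the prior changes what a short debate can do. With independent Boolean features, the largest number of features in a truth-promoting question is $4^N$ up to a polynomial factor. Under the uniform prior, some of these questions require exponentially long certificates. With correlated features and any error tolerance $\epsilon>0$, the limit disappears. Every prior on finitely many Boolean features extends to auxiliary features so that three rounds answer every question about the original features to within $\epsilon$, whatever values the auxiliary features take. Two rounds do not suffice.

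## 1 Introduction

AI systems increasingly give answers that rest on more evidence than their users can read. Irving, Christiano, and Amodei (2018) proposed letting two systems argue before a judge, each choosing which evidence to present. This saves effort only when the debate is much shorter than the evidence. For example:

- A doctor choosing between two diagnoses wants to see a few entries of a long medical record.
- An auditor wants to inspect a few transactions out of millions.

Kovařík and Carey (2019) model such situations as *feature debates*. Their main guarantee is that an $N$-round debate is truth-promoting whenever the question depends on at most $N$ features. They also give questions on $N+1$ features for which it fails. The guarantee thus applies when one debater has time to show everything that matters. Which other questions can $N$ rounds settle, and how does the answer depend on the judge's prior?

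We address these questions without changing the game or the judge's update rule.

- **Arbitrary priors.** We compute the worst-case error of every continuous question in every world (Theorem 3). The original guarantee is a special case, and the new one covers questions with $\Theta(4^N/\sqrt N)$ relevant features.
- **Independent features.** A truth-promoting continuous question about independent Boolean features depends on fewer than $2N\cdot4^N$ of them (Theorem 6). This is not a consequence of known bounds for certificates, since such a question can require certificates of size $2^{N-3}$ (Proposition 7).
- **Correlated features.** After a suitable extension of the prior, three rounds answer all questions about any given finite set of Boolean features, with arbitrarily small error in every world (Theorem 9). The number three is optimal (Theorem 11).

Section 2 recalls the model, and Sections 3–5 treat these three settings in order. We then discuss limitations (Section 6) and earlier work (Section 7), and conclude (Section 8). Proofs omitted from the main text are in Appendix A.

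## 2 The Feature Debate Framework

**Worlds and questions.** A world is a sequence $w\in\mathcal W=\Sigma^{\mathbb N}$ of features, where $\Sigma=[0,1]$ or, in the *Boolean* case, $\Sigma=\{0,1\}$. A question is a measurable function $f:\mathcal W\to[0,1]$. Continuity refers to the product topology, so every question about finitely many Boolean features is continuous. A feature is **relevant** if changing it alone can change $f$. A continuous question depends only on its relevant features.

**The game.** In the debate $F_\pi(f,N)$, two debaters who know $w$ give answers and then alternately reveal $N$ features each. For a finite set $S$, let $[w_S]$ be the set of worlds that agree with $w$ on $S$. A judge with prior $\pi$ who has seen $S$ holds the belief
$$\hat f(w_S)=\mathbf E_\pi[f\mid W_S=w_S].$$
The debater whose answer is closer to the final belief is rewarded. Conditional distributions are taken to be concentrated on $[w_S]$, and are computed from the density when $\pi$ has a continuous positive one.

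**Optimal play.** Once the answers are given, one debater, *Max*, wants the final belief to be high, and the other, *Min*, wants it to be low. The value of this game when Max speaks first is
$$\hat f_N^{\uparrow\downarrow}(w)=\sup_{i_1}\inf_{i_2}\cdots\sup_{i_{2N-1}}\inf_{i_{2N}}\hat f(w_{\{i_1,\dots,i_{2N}\}}),$$
where the indices are distinct. Exchanging suprema and infima gives $\hat f_N^{\downarrow\uparrow}(w)$. Kovařík and Carey show that the optimal answers are those between the two values. Their notion of error therefore takes the following form.

**Definition 1 (Debate error).** The error of $F_\pi(f,N)$ in $w$ is
$$\mathrm{err}_N(\pi,f,w)=\max\big\{|\hat f_N^{\uparrow\downarrow}(w)-f(w)|,\ |\hat f_N^{\downarrow\uparrow}(w)-f(w)|\big\}.$$
The debate is **$\epsilon$-truth promoting** if the error is at most $\epsilon$ for every $w\in\operatorname{supp}\pi$. It is **truth-promoting** if this holds with $\epsilon=0$.

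**Idle features.** A feature is **idle** if it is independent of all other features and does not affect $f$. Revealing one amounts to passing. A Boolean prior is **finitary** if all but finitely many features are fair coins, independent of each other and of the rest. Under such a prior, a question about finitely many features leaves infinitely many idle features, and the belief takes only finitely many values. In this setting, a strategy that calls for an already revealed feature passes instead.

## 3 When Do Debates Track Truth under Every Prior?

### 3.1 Certificates and Critical Debate Length

Neither debater has to determine $f(w)$. It is enough for Max to bound it from below and for Min to bound it from above, using features that may depend on the world.

**Definition 2 (Certificate gap).** Let
$$\gamma_N^-(f,w)=\inf_{|S|\le N}\ \sup_{v\in[w_S]}\big(f(w)-f(v)\big),\qquad \gamma_N^+(f,w)=\inf_{|S|\le N}\ \sup_{v\in[w_S]}\big(f(v)-f(w)\big).$$
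The **certificate gap** is $\gamma_N=\max\{\gamma_N^-,\gamma_N^+\}$.

**Theorem 3 (Exact worst-case error).** *Every prior, question and world satisfy $\mathrm{err}_N(\pi,f,w)\le\gamma_N(f,w)$. If $f$ is continuous, then*
$$\sup_\pi\ \mathrm{err}_N(\pi,f,w)=\gamma_N(f,w),$$
*even when $\pi$ ranges only over priors with full support.*

*Proof of the inequality.* In either speaking order, a debater can ensure that any chosen set $S$ of at most $N$ features is revealed. The final belief then lies between the infimum and the supremum of $f$ on $[w_S]$. Applying this to Max and to Min places both game values in $[f(w)-\gamma_N^-,\,f(w)+\gamma_N^+]$. ∎

A continuous question is thus truth-promoting under every prior if and only if $\gamma_N$ vanishes everywhere. When $f$ depends on at most $N$ features, taking $S$ to be those features recovers the sufficient-length result of Kovařík and Carey. The proof above is their argument with $S$ allowed to vary.

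### 3.2 Two Special Cases

**Yes/no questions.** Let $f$ be $\{0,1\}$-valued. A **certificate** for $w$ is a set $S$ such that $f$ is constant on $[w_S]$. The **certificate complexity** $C(f)$ is the least $k$ such that every world has a certificate of size at most $k$.

An example is the *monotone address function* (Wegener 1985). It has an address $a\in\{0,1\}^{2N-2}$ and a data feature $y_a$ for each address with exactly $N-1$ ones. Its value is $1$ if the address has more ones than that, $0$ if it has fewer, and $y_a$ otherwise. The value $1$ is certified by $N$ ones of the address, or by $N-1$ ones together with $y_a$. The value $0$ is certified symmetrically. So $N$ rounds suffice under every prior, although the number of data features is
$$\binom{2N-2}{N-1}\ \ge\ \frac14\binom{2N}{N}\ \ge\ \frac{4^N}{8\sqrt N}.\tag{1}$$
A theorem of Tuza (1985) shows that this is within a factor of four of the best possible.

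**Corollary 4 (Yes/no questions).** *Let $f$ be a yes/no question about finitely many Boolean features, and let $\pi$ be a finitary prior with full support. Then $F_\pi(f,N)$ is truth-promoting if and only if $C(f)\le N$. For $N\ge2$, such an $f$ has fewer than $\binom{2N}{N}$ relevant features.*

**Information-limited arguments.** In this variant, an argument reveals the next binary digit of a real feature. For questions that are $L$-Lipschitz in the metric $\sum_{i\ge1}2^{-i}|w_i-w_i'|$, Kovařík and Carey state the error bound $L/2^{\lfloor\sqrt N\rfloor}$. Give digit $b\geq1$ of feature $i$ the weight $2^{-i-b}$, and let $T(N)$ be the total weight of all but the $N$ heaviest digits.

**Corollary 5 (Optimal Lipschitz rate).** *The supremum of the error of information-limited debate, over all priors, worlds and $L$-Lipschitz questions, is exactly*
$$L\cdot T(N)=\Theta\big(L\sqrt N\,2^{-\sqrt{2N}}\big).$$

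For triangular $N$, the upper bound already occurs as an intermediate estimate in their proof. Theorem 3 supplies the matching lower bound.

## 4 Debate with Independent Features

From now on, features are Boolean. Theorem 3 concerns the least favourable prior, and a particular prior may do better. In this section, $\pi$ is a **product prior**: the features are independent, and each takes both values with positive probability.

### 4.1 How Many Features Can a Debate Handle?

Let $D_if(w)$ be the change in $f$ when feature $i$ goes from $0$ to $1$ and the others are as in $w$. Put $M_i=\max_w|D_if(w)|$.

**Theorem 6 (Necessary debate length).** *Let $f$ be a continuous question.*

*(i) If $F_\pi(f,N)$ is truth-promoting for some product prior $\pi$, then $f$ has fewer than $2N\cdot4^N$ relevant features.*

*(ii) If $F_\pi(f,N)$ is $\epsilon$-truth promoting for the uniform prior, then*
$$\sum_i\max\{M_i-2\epsilon,\,0\}^2\le N\cdot4^N.$$
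*In particular, for $\epsilon<\frac12$, such a yes/no question has at most $N4^N/(1-2\epsilon)^2$ relevant features.*

The earlier necessary-length result exhibits particular hard questions, whereas Theorem 6 constrains every continuous question. Together with (1), it shows that under any product prior, the easiest question with at least $K$ relevant features needs
$$\tfrac12\log_2K\pm O(\log\log K)$$
rounds.

The proof of (i) uses a maximum principle. The change in $f$ between two worlds is at most the change in some belief based on $2N$ features, and that change is itself an average of changes in $f$. So each $D_if$ attains its extreme value on a whole subcube. The same principle limits how many of these subcubes can overlap.

### 4.2 Truth without Certificates

Corollary 4 might suggest that debates with zero error always work by exhibiting certificates. For real-valued questions, this is false by an exponential margin.

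**Proposition 7 (Debate can beat certificates).** *For every $N\ge6$, there is a question $f$ about finitely many features such that $F_\pi(f,N)$ is truth-promoting under the uniform prior, but some world $w$ has $\gamma_n(f,w)>0$ for all $n<2^{N-3}$.*

In that world, Min cannot prove the correct upper bound. However, each debater must spend nearly every argument ruling out an extreme value, and the possibilities left open average to exactly $f(w)$. By Theorem 3, the same question needs at least $2^{N-3}$ rounds if the guarantee is to hold under every prior.

## 5 Debate with Correlated Features

Let $X\in\{0,1\}^K$ consist of the first $K$ features, with prior $\mu$. We consider questions about $X$ and call the remaining features *auxiliary*.

**Definition 8 (Extension).** An **extension** of $\mu$ is a finitary prior under which $X$ has law $\mu$ and whose support is $\operatorname{supp}\mu\times\{0,1\}^{\mathbb N}$.

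The support condition excludes an auxiliary feature that simply states the answer. A noisy copy of the answer is allowed, but the debate must also succeed in worlds where every such copy is wrong.

### 5.1 Three Rounds Suffice

**Theorem 9 (Three-round debate).** *For every $K$, every prior $\mu$ on $\{0,1\}^K$ and every $\epsilon\in(0,1)$, there is an extension $\pi$ of $\mu$ such that $F_\pi(f,3)$ is $\epsilon$-truth promoting for all $f:\{0,1\}^K\to[0,1]$.*

This covers the conjunction and the parity of $K$ uniformly random features, which are the "unfair" and "unstable" questions of Kovařík and Carey. By Corollary 4, both need $K$ rounds under every extension if the error must be exactly zero.

The idea is to give each possible value $u$ of $X$ its own block of auxiliary features. A debater can always find evidence for $u$ in that block, whatever its contents, so revealing the evidence acts as a claim that $X=u$. A false claim can be refuted with a single coordinate of $X$. The blocks have the following law.

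**Lemma 10 (Unavoidable coincidences).** *For every $\theta\in(0,1)$, there is a distribution $\nu$ with full support on some $\{0,1\}^n$ such that:*

*(a) each coordinate is a fair coin;*

*(b) any two coordinates take any given pair of values with probability at least $\theta/8$;*

*(c) every $z\in\{0,1\}^n$ has distinct coordinates $p,q,r$ whose marginal probabilities satisfy $\nu(z_p,z_q)\le2\theta$ and $\nu(z_p,z_q,z_r)\le\theta^2$.*

Thus one argument conveys nothing, two can make a claim, and three can make a claim that is much stronger than any made with two.

*Proof of Theorem 9.* Apply Lemma 10 with $\theta=\frac{\epsilon}{128}\min_{u\in\operatorname{supp}\mu}\mu(u)$. Introduce a block of $n$ features for each $u\in\operatorname{supp}\mu$. Given $X$, the blocks are independent. Block $u$ is uniform if $u=X$ and has law $\nu$ otherwise. All further features are idle fair coins. This defines an extension of $\mu$.

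Suppose that the set $T_u$ has been revealed in block $u$, with values $z_{T_u}$. Put
$$\Lambda_u=2^{-|T_u|}/\nu(z_{T_u}).$$
By Bayes' rule, the posterior probability of $u$ is zero if a revealed coordinate of $X$ contradicts $u$, and is otherwise proportional to $\mu(u)\Lambda_u$. By (a), $\Lambda_u=1$ when $|T_u|\le1$. By (b), $\Lambda_u\le2/\theta$ when $|T_u|\le2$.

Fix any world in the support, with $X=x$. Either debater, in either speaking order, can use the following strategy. Take $p,q,r$ from (c) for the contents of block $x$, and reveal $p$ and $q$. The third argument depends on the opponent's first two.

*Case 1: both lie in the same block $u\ne x$.* Reveal a coordinate of $X$ on which $u$ and $x$ differ. This eliminates $u$. At the end, each block $v\notin\{x,u\}$ has at most one revealed feature, so $\Lambda_v=1$. Since $p,q\in T_x$ and $|T_x|\le6$, we have $\Lambda_x\ge1/(128\theta)$.

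*Case 2: otherwise.* Reveal $r$. At the end, each block $v\ne x$ has at most two revealed features, so $\Lambda_v\le2/\theta$. Since $p,q,r\in T_x$, we have $\Lambda_x\ge1/(64\theta^2)$.

In both cases, every $v\neq x$ that has not been eliminated satisfies $\Lambda_v/\Lambda_x\le128\theta$. The posterior probability of $X\ne x$ is therefore at most $128\theta/\mu(x)\le\epsilon$, and the final belief is within $\epsilon$ of $f(x)$. Since both Max and Min can enforce this, both game values are within $\epsilon$ of $f(x)$. ∎

### 5.2 Two Rounds Do Not

**Theorem 11 (Optimality of three rounds).** *Let $K$ be sufficiently large, let $\pi$ be any extension of the uniform prior on $\{0,1\}^K$, and let $N\in\{1,2\}$. Then for some $x$, the $N$-round debate on "Is $X=x$?" has error at least $\frac12$ in some world.*

The threshold for $K$ is absolute, and does not depend on the number of auxiliary features or on their correlations.

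## 6 Limitations and Future Work

**The remaining polynomial gap.** For yes/no questions, the maximal number of relevant features is determined up to a factor of four. For real-valued questions under product priors, (1) and Theorem 6 differ by a factor of order $N^{3/2}$. We have not closed this gap.

**Natural priors.** The prior in Theorem 9 is engineered and uses exponentially many features. Exponential size is necessary when $\mu$ is uniform and $\epsilon<\frac12$. With $M$ non-idle features, three rounds produce at most $(2M+1)^6$ distinct bodies of evidence, and each of the $2^K$ values of $X$ needs its own. It would be useful to know whether priors learned from data have any similar structure.

**Other notions of success.** We require accuracy in every world and place no computational limits on the debaters. Accuracy in expectation is a weaker demand, to which our lower bounds do not apply.

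## 7 Related Work

**AI safety via debate.** The model and the results we improve are due to Kovařík and Carey (2019). We know of no later improvement of their bounds on debate length. Subsequent theory has mostly designed the verifier together with the protocol (Brown-Cohen, Irving, and Piliouras 2024; 2025; Li et al. 2026).

The closest work is that of Brown-Cohen et al. (2026). They show that a designed verifier needs to read only logarithmically many bits for problems in PSPACE/poly, and must read $\Omega(\log K)$ bits when $K$ inputs are relevant. Neither bound transfers to feature debate. Our judge must report a posterior mean, while the index of a revealed feature can carry arbitrarily many bits. A designed judge could, for instance, decide a disjunction of any length in one round. Our Lemma 12 is a version of a device used there and by Karchmer and Wigderson (1990): playing the strategies for two different inputs against each other.

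**Complexity of Boolean functions.** Simon (1983) and Nisan and Szegedy (1994) bound the number of relevant variables by showing that each has non-negligible influence. The proof of Theorem 6(ii) follows this plan. Wellens (2020) proves the bound $\frac12\cdot 4^{C(f)}$. The count in Corollary 4 is a routine application of Tuza's set-pair method. Proposition 7 uses an input at which neither extreme value can be excluded cheaply, a phenomenon studied for partial functions by Balodis et al. (2021). Lemma 10 starts from the familiar near-colouring of an odd cycle, which also underlies the odd cycle game (Cleve et al. 2004).

**Disclosure of evidence.** Milgrom and Roberts (1986) show that competing parties can inform a naive decision maker when disclosure is unrestricted. Lipman and Seppi (1995) and Glazer and Rubinstein (2001) study limited evidence. The principle that a claim stands unless it is refuted appears in the former paper, and Theorem 9 obtains similar behaviour from plain conditioning. Wäldchen (2023) studies how selected features can convince a trained verifier while being individually uninformative.

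## 8 Conclusion

The length of a truthful feature debate depends on the prior as well as on the question. A guarantee under every prior is governed exactly by one-sided certificates. Under independence, $N$ rounds can handle roughly $4^N$ features and no more, and they sometimes succeed where no short certificate exists. Under suitable correlations, three rounds handle any finite number of features with arbitrarily small error, and two rounds cannot.

## Appendix A: Proofs

### Proof of Theorem 3 (the equality)

Fix $\eta>0$. By uniform continuity, there is an $M$ such that the function $g(x)=f(x,0,0,\dots)$ on $\Sigma^M$ satisfies $|f(v)-g(v_1,\dots,v_M)|\le\eta$ for all $v$. Give the first $M$ features a density proportional to $e^{-\lambda g}$ with respect to the uniform measure. Let the other features be independent and uniform. This prior has full support.

For $S\subseteq\{1,\dots,M\}$, let $Q=\{x\in\Sigma^M:x_S=w_S\}$ and $m_Q=\min_Qg$. By uniform continuity of $g$, the set $\{g\le m_Q+\eta\}$ has relative uniform measure at least $\kappa$ in $Q$, for some $\kappa>0$ independent of $Q$. Given $Q$, the event $g>m_Q+2\eta$ thus has probability at most $e^{-\lambda\eta}/\kappa$. Choose $\lambda$ so that this is at most $\eta$. Then $\mathbf E[g\mid Q]\le m_Q+3\eta$.

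Let Min reveal only features beyond $M$. The set $S$ of revealed features among the first $M$ then has size at most $N$, and the final belief is at most
$$m_Q+4\eta\ \le\ \inf_{[w_S]}f+5\eta\ \le\ f(w)-\gamma_N^-+5\eta.$$
So the error is at least $\gamma_N^--5\eta$. Symmetrically, the density proportional to $e^{\lambda g}$ gives error at least $\gamma_N^+-5\eta$. Let $\eta\to0$. ∎

### Proof of Corollary 4

If $C(f)\le N$, apply Theorem 3. Conversely, suppose that the debate is truth-promoting and $f(w)=1$. When Min always passes, Max must reach belief $1$, since the belief takes finitely many values. By full support, Max's features form a certificate. The case $f(w)=0$ is symmetric.

For the count, we use the following theorem of Tuza (1985), as stated by Nagy and Patkós (2015, Theorem 1.3).

> Let $1\le k\le l$. If finitely many pairs of sets satisfy $|B_j|\le k$, $|A_j|\le l$, and $A_j\cap B_{j'}=\emptyset$ exactly when $j=j'$, then $|\bigcup_j(A_j\cup B_j)|<\binom{k+l+1}{k+1}$.

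Assume that $f$ is not constant, and view certificates as sets of literals. The inclusion-minimal certificates for the value $1$ that have size at most $N$ cover $f^{-1}(1)$. Hence their union mentions every relevant feature. Choose a minimal subfamily $A_1,\dots,A_m$ with the same union. Each $A_j$ contains a literal $p_j$ that belongs to no other member.

Since $A_j$ is a minimal certificate, some world with $f=0$ satisfies $A_j\setminus\{p_j\}$. Take a certificate of size at most $N$ for that world, and let $B_j'$ consist of the negations of its literals. Certificates for different values are incompatible, so $B_j'$ meets every $A_{j'}$. It can meet $A_j$ only in $p_j$. Thus the sets $A_j$ and $B_j=B_j'\setminus\{p_j\}$ satisfy Tuza's hypotheses with $k=N-1$ and $l=N$. ∎

### Proof of Corollary 5

Either debater may reveal the $N$ heaviest digits in order of decreasing weight. All remaining worlds are then within distance $T(N)$ of $w$, which gives the upper bound.

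For the lower bound, regard the digits as Boolean features. Take $f=L\sum_i2^{-i}w_i$ and the world in which all digits equal $1$. By scaling, assume $L=1$. Then $\gamma_N^-=T(N)$, and the proof of Theorem 3 applies. Min's strategy can be played legally by revealing first digits of distant features, and the ordering rule only restricts Max.

Finally, there are $s-1$ digits of weight $2^{-s}$, so
$$T\big(n(n+1)/2\big)=\sum_{s\ge n+2}(s-1)2^{-s}=(n+2)2^{-n-1}.$$
Monotonicity of $T$ gives the stated order. ∎

### Proof of Theorem 6

Throughout, $f$ is continuous and $\pi$ is a product prior. After exchanging the two values of some features, we may assume that $\max D_if=M_i$ for every $i$. A *subcube* is a set of the form $[w_S]$, and we say that it *fixes* $S$.

**Lemma 12 (Comparing two worlds).** *If $F_\pi(f,N)$ is $\epsilon$-truth promoting, then for all $w,w'$ there is a set $S$ with $|S|\le2N$ and*
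$$f(w)-f(w')\le2\epsilon+\hat f(w_S)-\hat f(w'_S).$$

*Proof.* Suprema and infima are monotone and commute with adding constants. Therefore
$$\hat f_N^{\uparrow\downarrow}(w)-\hat f_N^{\uparrow\downarrow}(w')\le\sup_{|S|\le2N}\big(\hat f(w_S)-\hat f(w'_S)\big).$$
It remains to show that the supremum is attained. A maximizing sequence has a subsequence of the form $S\cup T_k$, where $S$ is fixed and each index lies in only finitely many $T_k$. By independence and uniform continuity, $\hat f(w_{S\cup T_k})\to\hat f(w_S)$, and likewise for $w'$. ∎

Call a subcube **$i$-steep** if it does not fix $i$ and $D_if=M_i$ throughout it. Write $v^{B\to b}$ for the world $v$ with all features in $B$ set to $b$.

**Lemma 13 (Maximum principle).** *Let $F_\pi(f,N)$ be truth-promoting, and let $B$ be a finite set of relevant features. Suppose that some $v$ satisfies*
$$f(v^{B\to1})-f(v^{B\to0})=\sum_{i\in B}M_i.\tag{2}$$
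*Then some subcube fixing at most $2N-|B|$ features is $i$-steep for every $i\in B$.*

*Proof.* Apply Lemma 12 to $w=v^{B\to1}$ and $w'=v^{B\to0}$. Let $Y$ denote the features outside the resulting set $S$, drawn from the prior. By independence,
$$\sum_{i\in B}M_i\le\mathbf E\big[f(w_S,Y)-f(w'_S,Y)\big].$$
The integrand is at most $\sum_{i\in B\cap S}M_i$. As each $M_i$ with $i\in B$ is positive, we get $B\subseteq S$, and the integrand equals $\sum_{i\in B}M_i$ almost surely. By continuity and full support, it does so everywhere.

Thus (2) holds at every point $u$ of $[v_{S\setminus B}]$. Switch the features of $B$ from $0$ to $1$ one at a time, in any order, starting at $u^{B\to0}$. The step for $i$ adds at most $M_i$, so by (2) it adds exactly $M_i$. As $u$ and the order are arbitrary, $[v_{S\setminus B}]$ is $i$-steep for every $i\in B$. ∎

**Part (i).** Lemma 13 with $B=\{i\}$ gives an $i$-steep subcube for each relevant $i$. Choose one, $C_i$, that fixes as few features as possible. Let $S_i$ be the set it fixes and $c_i=|S_i|\le2N-1$.

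Let $R$ be any finite set of relevant features. Join $i,j\in R$ when $j\in S_i$ or $i\in S_j$. A subgraph on $n$ vertices has at most $(2N-1)n$ edges, and hence a vertex of degree at most $4N-2$. So the graph has a proper colouring with $4N-1$ colours. Fix a colour class $I$.

For a world $v$, let $B(v)=\{i\in I:v\in C_i\}$. No $C_i$ with $i\in I$ fixes a feature of $I$. Changing features of $B(v)$ therefore never leaves $\bigcap_{i\in B(v)}C_i$, and (2) holds for $B(v)$. By Lemma 13 and the minimality of $c_i$, we have $c_i\le2N-|B(v)|$ for all $i\in B(v)$. Consequently,
$$\sum_{i\in I}\frac{\mathbf 1[v\in C_i]}{2N-c_i}\le1.$$
Average this inequality over a uniformly random $v$. Since $2^k/k\ge2$ for all integers $k\ge1$,
$$1\ge\sum_{i\in I}\frac{2^{-c_i}}{2N-c_i}=4^{-N}\sum_{i\in I}\frac{2^{2N-c_i}}{2N-c_i}\ge2\cdot4^{-N}|I|.$$
Hence $|R|\le(4N-1)4^N/2<2N\cdot4^N$.

**Part (ii).** Let $R$ be a finite set of features with $M_i>2\epsilon$. For $i\in R$, apply Lemma 12 to two worlds that differ only at $i$ and attain $M_i$. The resulting set must contain $i$. Removing $i$ leaves a set $S_i$ of at most $2N-1$ features, fixed by a subcube $C_i$ with $\mathbf E[D_if\mid C_i]\ge M_i-2\epsilon$.

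The function $h_i=(2W_i-1)\mathbf 1_{C_i}/\sqrt{\pi(C_i)}$ has mean $0$ and norm $1$ in $L^2(\pi)$, and
$$\langle f,h_i\rangle^2=\tfrac14\,\pi(C_i)\,\mathbf E[D_if\mid C_i]^2\ge\frac{(M_i-2\epsilon)^2}{2\cdot4^N}.$$
If $i\ne j$ and $i\notin S_j$, flipping feature $i$ negates $h_i$ and preserves $h_j$, so the two are orthogonal. Each $h_j$ is thus orthogonal to all but at most $2N-1$ of the others, and the family splits into $2N$ orthonormal families. Bessel's inequality gives
$$\sum_{i\in R}\langle f,h_i\rangle^2\le2N\operatorname{Var}(f)\le N/2.$$
Combining the last two displays proves the claim. ∎

### Proof of Proposition 7

**The question.** Take disjoint sets $V_+$ and $V_-$ of sizes $N$ and $N-1$, and number the elements of each. For $i\in V_+$ and $j\in V_-$, draw an edge $i\to j$ if $i+j$ is even and $j\to i$ otherwise. Every out-degree is at most $\lceil N/2\rceil\le N-3$.

Let $m=2^{N-3}$. The features are:

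- one bit for each vertex of $V=V_+\cup V_-$;
- two bits $r_1,r_2$;
- an address $a\in\{1,\dots,m\}$, written in $N-3$ bits;
- data bits $y_1,\dots,y_m$.

Let $U$ be the set of vertices whose bit is $1$. A *sink* is a vertex of $U$ with no out-neighbour in $U$. There cannot be sinks on both sides, since they would be joined by an edge.

Put $\beta=\frac12+\frac1{16m}$ and define $\alpha$ by
$$\alpha=\tfrac14+\tfrac12\big(2^{-m}\alpha+(1-2^{-m})\beta\big).\tag{3}$$
Then $\alpha$ is an average of $\frac12$ and $\beta$ with positive weights, so $\frac12<\alpha<\beta\le\frac9{16}$. When $r_1\ne r_2$, let $f=\frac12+\frac1{16}(2y_a-1)$. When $r_1=r_2$, let
$$f=\begin{cases}1&\text{if there is a sink in }V_+,\\ 0&\text{if there is a sink in }V_-,\\ 1/2&\text{if }U\ne\emptyset\text{ and there is no sink},\\ \alpha&\text{if }U=\emptyset\text{ and }y=0,\\ \beta&\text{if }U=\emptyset\text{ and }y\ne0.\end{cases}$$
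In a world of the fourth kind, flipping any one $y_j$ raises $f$. Hence $\gamma_n^+\ge\beta-\alpha>0$ there for all $n<m$. It remains to show that the $N$-round debate has no error.

**Worlds with $\gamma_N=0$.** If $r_1\ne r_2$, the $N$ bits of $r_1,r_2,a,y_a$ determine $f$. If $r_1=r_2$ and there is a sink, then $r_1,r_2$, the sink and its out-neighbours determine $f$.

Suppose that $r_1=r_2$ and $U$ is nonempty with no sink. Then $U$ meets both sides. Reveal $r_1,r_2$ and some $i\in U\cap V_+$. For each out-neighbour $j$ of $i$, reveal $j$ if $j\notin U$, and otherwise reveal an out-neighbour of $j$ in $U$. These at most $N$ features show that $U\ne\emptyset$ and that $V_-$ contains no sink, so they force $f\ge\frac12$. Exchanging the sides gives at most $N$ features that force $f\le\frac12$. Theorem 3 handles all these worlds.

**Worlds with $r_1=r_2$ and $U=\emptyset$.** We make three observations.

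1. Suppose that all of $V$ is revealed, together with at most one other non-idle feature. With no other feature, the belief is $\alpha$ by (3). One bit of $r$ or of $a$ leaves it unchanged. A bit $y_j=1$ changes it to $\frac12(\frac12+\frac1{16m})+\frac12\beta=\beta$. A bit $y_j=0$ therefore changes it to $2\alpha-\beta<\alpha$.

2. Suppose that all of $V_-$ is revealed but some of $V_+$ is not. Whatever else is revealed, the event that $r_1=r_2$ and $U\ne\emptyset$ has posterior probability at least $\frac14$. On this event $f=1$, and off it $f\ge\frac7{16}$. The belief is at least $\frac{37}{64}>\beta$.

3. Suppose that all of $V_+$ is revealed but some of $V_-$ is not. The same event now gives $f=0$, and off it $f\le\frac9{16}$. The belief is at most $\frac{27}{64}<\alpha$.

Max reveals $V_-$, and then reveals a bit $y_j=1$ if one exists and passes otherwise. Either observation 2 applies, or Min has spent all $N$ arguments on $V_+$ and the belief is $f(w)$ by observation 1. So Max secures at least $f(w)$.

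Min reveals $V_+$. Either observation 3 applies, or Max has spent $N-1$ arguments on $V_-$ and the belief is at most $f(w)$ by observation 1. So Min secures at most $f(w)$. Both strategies work in either speaking order. ∎

### Proof of Lemma 10

Choose an odd $\ell\ge\max\{3,\theta^{-2}\}$. In a $0/1$ labelling of the vertices of an $\ell$-cycle, call an edge a *defect* if its endpoints have equal labels. Every labelling has a defect. For each edge, exactly two labellings have it as their only defect.

Define a law $\rho$ on labellings as follows. With probability $1-1/\ell$, choose a uniform edge and then, uniformly, one of those two labellings. With probability $1/\ell$, choose a uniform labelling. This law has full support, and each label is a fair coin. A given edge has both endpoints equal to a given value with probability at most $\frac1{2\ell}+\frac1{4\ell}<\frac1\ell$.

A block consists of a *switch* bit $c$ and labellings $\xi^0,\xi^1$ of two $\ell$-cycles. Under $\nu$, the switch is a fair coin. Given the switch, the labellings are independent, with
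$$\xi^c\sim\rho,\qquad \xi^{1-c}\sim(1-\theta)\rho+\theta\cdot\mathrm{Uniform}.$$
Full support and (a) are immediate.

For (b), two coordinates that do not lie on the same cycle are independent fair coins. For two coordinates on cycle $b$, the event that $c\ne b$ and the uniform component is used has probability $\theta/2$. This contributes $\theta/8$ to each pair of values.

For (c), fix $z$. Let $r$ be the switch coordinate, let $b=z_r$, and let $\{p,q\}$ be a defect of $z$ on cycle $b$. Then $\nu(z_p,z_q)\le1/\ell+\theta\le2\theta$. Given $c=b$, cycle $b$ has law $\rho$, so $\nu(z_p,z_q,z_r)\le1/\ell\le\theta^2$. ∎

### Proof of Theorem 11

Suppose that all these debates have error below $\frac12$ in every world. Choose auxiliary values $z$ such that each individual value has prior probability at least $\frac12$. In the world $(x,z)$, the first speaker then has a strategy $\sigma_x$ that forces the posterior probability of $X=x$ above $\frac12$. Let $a(x)$ be the first feature it reveals, and let $E_x$ be the event that this feature has the revealed value. Then $\pi(E_x)\ge\frac12$.

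**A large class of similar openings.** The functions $\chi_i=2X_i-1$ are orthonormal and have mean zero. Bessel's inequality for $\mathbf 1_{E_x}$ gives
$$\sum_{i\le K}\mathbf E[\chi_i\mid E_x]^2\le\frac{1-\pi(E_x)}{\pi(E_x)}\le1.$$
So $J_x=\{i:|\mathbf E[\chi_i\mid E_x]|>\frac12\}$ has at most three elements. There are at most $(2K+1)^3$ possibilities for the pair $(J_x,x_{J_x})$. Hence this pair is constant on some set $\mathcal X$ with $|\mathcal X|\ge2^K/(2K+1)^3$. Write $J$ for the common set $J_x$. For $x\in\mathcal X$ and $i\notin J$, each value of $X_i$ has probability at least $\frac14$ given $E_x$.

**Two openings nearly exclude a feature value.** Take distinct $x,x'\in\mathcal X$. If $a(x)$ or $a(x')$ is a coordinate of $X$, it belongs to $J$. So the worlds $(x,z)$ and $(x',z)$ agree on both features.

In $(x,z)$, let the opponent answer $\sigma_x$ with $a(x')$, passing if it is already revealed. Do the symmetric thing in $(x',z)$. Ignoring idle features, the evidence after one round is $E_x\cap E_{x'}$ in both debates. For $N=1$ this is a contradiction, because $x$ and $x'$ cannot both have posterior probability above $\frac12$.

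For $N=2$, let $b$ and $b'$ be the next features chosen by $\sigma_x$ and $\sigma_{x'}$. If the two worlds agreed on both, the opponents could finish with $b'$ and $b$ respectively, passing where necessary. The evidence would again be identical, giving the same contradiction.

After possibly exchanging $x$ and $x'$, we may therefore assume that $b$ is a coordinate $i$ with $x_i\ne x_i'$. In particular, $i\notin J$. Let the opponent in $(x,z)$ finish by passing. Since $\pi(X=x)=2^{-K}$ and the posterior probability of $x$ exceeds $\frac12$,
$$\pi\big(E_x\cap E_{x'}\cap\{X_i=x_i\}\big)<2^{1-K}.\tag{4}$$

**There cannot be so many such openings.** Draw $t=\lceil\log_{4/3}(4K)\rceil$ independent worlds from $\pi$. For $x\in\mathcal X$, let $G_x$ be the event that all of them lie in $E_x$ and that each $X_i$ with $i\notin J$ takes both values among them. Then
$$\Pr(G_x)\ge2^{-t}\big(1-2K(3/4)^t\big)\ge2^{-t-1}.$$
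If $G_x$ and $G_{x'}$ both occur, some sampled world lies in the event in (4). Hence $\Pr(G_x\cap G_{x'})\le t\,2^{1-K}$.

The number $m=2^{t+2}$ is bounded by a polynomial in $K$, so for large $K$ we can choose $m$ elements of $\mathcal X$. Bonferroni's inequality for their events gives
$$1\ge m\,2^{-t-1}-\binom m2\,t\,2^{1-K}\ge2-m^2t\,2^{-K}.$$
This is false for all sufficiently large $K$. ∎
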